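\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\pool}{\widehat\theta_N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{\operatorname{KL}}

\title{Beyond the Taylor Rate in Single-Round Federated Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated analysis with one round of communication can approximate the pooled-data estimator by aggregating local Taylor polynomials. With derivatives through order four, Zhang (2026) obtains error $O_P(d_N^4)$, where $d_N$ is the largest distance from an expansion point to the pooled estimator. This error does not average out over the $K$ sites. We show that, under the same assumptions, one more scalar per site multiplies it by $K^{-\min(1/2,\,4/p)}$ up to logarithmic factors, where $p$ is the parameter dimension. With more smoothness, the gain is $K^{-1/2}$ in every dimension and at every order. We then determine how much communication each polynomial level of accuracy requires. For logistic regression with a leading site, we give an explicit number of bits per site that is both sufficient and necessary up to an additive constant.
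\end{abstract}

\section{Introduction}

Institutions that cannot share individual records often still want the estimate that a joint analysis would have produced. When every exchange of summaries needs review and approval, they also want to obtain it in one round. The natural measure of success is then the distance to the pooled-data estimator, at scales well below the sampling error of that estimator.

Most single-round methods replace each local criterion by something short enough to transmit. Examples include the local estimator \cite{zdw}, derivatives at a point chosen by a leading site \cite{jly}, and polynomial approximations of the likelihood \cite{pass}. Recent work has raised the degree of the local expansion. Montagnani, Coolen and Jonker \cite{mcj} propose a cubic surrogate and study it by simulation. Zhang \cite{zhang} proves that a cubic surrogate lies within $O_P(d_N^3)$ of the pooled estimator, and that calibration with fourth derivatives improves this to $O_P(d_N^4)$. Under his conditions the latter is $o_P(N^{-1})$, where $N$ is the total sample size. It is the sharpest guarantee we know for summaries of that size.

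Further derivatives would give further powers of $d_N$, at a rapidly growing cost. They would also leave one weakness in place. Taylor remainders at different sites can all point in the same direction, so the error need not decrease when sites are added. With $n$ observations per site, the calibrated cubic estimator can have error of order at least $n^{-2}$ even as $K\to\infty$ (Appendix~\ref{app:taylor}).

Randomization can make the errors of different sites cancel. This principle underlies unbiased quantization for distributed means \cite{suresh}, multilevel parametric integration \cite{hs}, and the multi-resolution estimator of Salehkaleybar, Sharifnassab and Golestani \cite{ssg}. The last of these is the closest precedent for our construction, since its machines report randomly selected pieces of their local gradient functions. That work, like the communication lower bounds of \cite{djwz}, concerns the distance to the population parameter, which cannot fall below order $N^{-1/2}$. The accuracies of interest here lie beneath that level. They also differ from the goal of Hayashi and Tan \cite{ht}, who compress one sample into an approximately sufficient statistic.

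This paper makes three contributions. First, we append one randomly chosen Fourier coefficient of the Taylor remainder to each site's message. Under the assumptions of \cite{zhang}, this improves $o_P(N^{-1})$ to $o_P(N^{-1}K^{-1/2})$ for $p\le7$, and it gains a power of $K$ in every dimension. If the sites are identically distributed, a leading site gains another factor $n^{-1/2}$ in logistic regression. Second, we construct a finite-length version that attains error $O_P(\eps K^{-1/2})$ with $\cR(\eps)+O(1)$ bits per site, for an explicit function $\cR$ and any $\eps$ polynomial in $1/n$. Third, we prove that every single-round protocol for logistic regression needs $\cR(\eps)-O(1)$ bits to reach this accuracy. None of the general theorems places an upper limit on $K$.

Section~\ref{sec:prelim} describes the setting and the Taylor surrogates. Section~\ref{sec:methods} defines the two procedures, and Section~\ref{sec:theory} states their guarantees and the lower bound. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendix.

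\section{Preliminaries}\label{sec:prelim}

\subsection{Federated statistical setting}

Site $k\in\{1,\dots,K\}$ holds a sample $X_k$ of size $n_k$ and a criterion $M_{n_k}^{(k)}$ on $\Theta\subseteq\R^p$. Site-specific nuisance parameters may have been profiled out. Put
\[
N=\sum_kn_k,\qquad n=N/K,\qquad w_k=n_k/N,\qquad f_k=M_{n_k}^{(k)}/n_k,\qquad F=\sum_kw_kf_k .
\]
The pooled estimator $\pool$ maximizes $F$ over $\Theta$. The coordinator is either a central server without data ($A=C$), or site~1 ($A=L$), which may broadcast before the other sites reply.

Limits are taken as $n\to\infty$ with $p$ fixed. Both $K\ge2$ and the data distribution may vary with $n$. Probabilities include the randomness of the procedure. We write $D^j$ for the $j$th derivative, $\partial^\alpha$ for a partial derivative with multi-index $\alpha$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Taylor surrogates}

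Let $T_rf(\cdot\,;t)$ be the Taylor polynomial of $f$ of degree $r$ at $t$. Each site chooses an expansion point $t_k$ as a function of the available data, and we set
\[
d_N=\max_{1\le k\le K}\|t_k-\pool\|.
\]
Zhang \cite{zhang} builds on a quadratic procedure from a manuscript cited there as reference 37, which we know only through his account. His $t_k$ are the local estimators under central-server coordination. Under leading-site coordination, $t_1$ is the local estimator and the other $t_k$ are ``mini-pooled'' estimators that use a broadcast from site~1. Each site sends $t_k$ and its derivatives at $t_k$ through order four. The coordinator finds a local maximizer of the aggregated cubic expansions and then calibrates it with the fourth derivatives. Theorem~4.3 and Corollary~4.4 of \cite{zhang} bound the resulting error by $O_P(d_N^4)=o_P(N^{-1})$.

\subsection{Finite messages and logistic regression}\label{subsec:model}

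A \emph{$B$-bit protocol} uses a shared random variable $U$ that is independent of the data. Each site $k\ge2$ sends $Y_k=\phi_k(X_k,X_1,U)$, which takes at most $2^B$ values. The estimate $\widehat\theta$ is a function of $(Y_2,\dots,Y_K,X_1,U)$. The broadcast is thus unrestricted, and central-server protocols are a special case.

For $\tau\in[0,1]$, let $\cP_\tau$ be the following family of models. Every site has $n$ observations $(x,y)$, and all observations are independent. The outcome $y$ is binary, with
\[
\Prob(y=1\mid x)=(1+e^{-x^\top\theta})^{-1},\qquad \|\theta\|\le1 .
\]
At site $k$, the covariate $x$ has density $\omega_k$ relative to the uniform distribution on $[-1,1]^p$, where $|\omega_k-1|\le\tau/2$. The function $f_k$ is the average conditional log-likelihood, and $\Theta$ is the closed ball of radius $2$ about the origin. Thus $\tau=0$ gives identically distributed sites, and $\tau=1$ allows heterogeneity of constant size.

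\section{Randomized Methods for Federated Inference}\label{sec:methods}

\subsection{Single-round randomized surrogate inference}\label{subsec:rand}

Fix a Taylor degree $r\ge2$, a smoothness order $s>r$, and a deterministic reference radius $h=h_n>0$. The idea is to represent the Taylor remainder by a Fourier series near $t_k$ and to sample one term, as is done with random Fourier features \cite{rr}.

\subsubsection{Local summaries}

Let $\chi$ be a smooth function on $\R^p$ that equals $1$ on $\{\|u\|\le3\}$ and has compact support in $\{\|u\|<\pi\}$. For a function $f$, a point $t$ and a radius $\rho$, define
\[
g_{f,t,\rho}(u)=\chi(u)\,\{f-T_rf(\cdot\,;t)\}(t+\rho u),\qquad u\in[-\pi,\pi]^p,
\]
and extend it periodically. If the required ball about $t$ leaves $\Theta$, set it to zero. The functions $e_\ell(u)=\cos(\ell^\top u)+\sin(\ell^\top u)$, $\ell\in\mathbb Z^p$, form an orthonormal basis for the normalized inner product $\langle\cdot,\cdot\rangle$ on $[-\pi,\pi]^p$. Put
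\[
\Lambda=K^{1/\max(p,\,2s-2)},\qquad
Z=\sum_{0<\|\ell\|\le\Lambda}\|\ell\|^{2-2s},\qquad
q_\ell=\|\ell\|^{2-2s}/Z\quad(0<\|\ell\|\le\Lambda).
\]
For $j\in\mathbb Z$, let $\rho_j=2^jh$, and let $\nu_j$ be probabilities proportional to $(1+|j|)^{-2}$.

Site $k$ draws $j_k\sim\nu$ and $\ell_k\sim q$, independently of each other, of the data and of the other sites. It sends $t_k$, the derivatives of $f_k$ at $t_k$ through order $r$, and the single number
\[
\langle g_{f_k,t_k,\rho_{j_k}},e_{\ell_k}\rangle .
\]
The coordinator knows $(j_k,\ell_k)$ from a shared seed. Without a shared seed, these $p+1$ integers are sent as well.

\subsubsection{Aggregated criterion}

The coordinator computes the stationary point $\check\theta$ of the quadratic $\sum_kw_kT_2f_k(\cdot\,;t_k)$ and sets $\widehat d=\max_k\|t_k-\check\theta\|$. Let $J$ be the least integer with $\rho_J\ge2\widehat d$. Fix a smooth even function $\varphi:\R^p\to[0,1]$ that equals $1$ near the origin and vanishes outside the unit ball. Define the random linear operators
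\[
\mathcal A_kf(\vartheta)=T_rf(\vartheta;t_k)
+\frac{\ind\{j_k=J\}\,\varphi(\ell_k/\Lambda)}{\nu_J\,q_{\ell_k}}\,
\langle g_{f,t_k,\rho_J},e_{\ell_k}\rangle\,
e_{\ell_k}\!\Big(\frac{\vartheta-t_k}{\rho_J}\Big),
\]
and the criteria
\[
F^C=\sum_{k=1}^Kw_k\mathcal A_kf_k,\qquad
F^L=f_1+\sum_{k=2}^Kw_k\mathcal A_k(f_k-f_1).
\]
Both can be computed up to an irrelevant constant, because the leading site can evaluate $\mathcal A_kf_1$ itself. The use of $f_1$ as a control variate follows \cite{jly}.

The estimator $\pool^A$ maximizes $F^A$ over the ball $\cB=\{\vartheta:\|\vartheta-t_1\|\le\rho_J\}$. If any step is undefined, the coordinator returns $t_1$.

\subsection{Quantized surrogate inference}\label{subsec:quant}

We first describe a code for an unbounded real number $z$. Given an integer $Q\ge1$ and a shared uniform variable $U'$ on $(0,1)$, put $v_i=-\pi/2+\pi(i+U')/Q$ for $0\le i<Q$. The sender reports how many $v_i$ lie below $\arctan z$, which takes $Q+1$ possible values. The receiver forms
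\begin{equation}\label{eq:quant}
\widehat z=\frac\pi Q\sum_{i=0}^{Q-1}\big(\ind\{v_i<\arctan z\}-\ind\{v_i<0\}\big)\sec^2v_i .
\end{equation}
This combines companding \cite{bennett} with dithering. Unbiased one-bit codes are studied in detail in \cite{jgc}.

Fix $\beta\ge1/2$, a level $\eps\in[n^{-\beta},n^{-1/2}]$, and $\tau\in[0,1]$. Define
\[
\sigma_1=n^{-1/2},\qquad \sigma_j=\max(\tau,n^{-1/2})\quad(j\ge2),\qquad a_j=\sigma_jn^{-(j-1)/2}.
\]
Here $\sigma_j$ is the typical between-site difference in a $j$th derivative, and $a_j$ is the effect of that difference on the score at distance $n^{-1/2}$. Take
\[
r=\lfloor2\beta\rfloor+1,\qquad s=\max(r+1,p+2),\qquad \rho=n^{-1/2}\log n .
\]
The leading site broadcasts its local estimator $t$ and the derivatives of $f_1$ at $t$ through order $r$. Site $k\ge2$ draws $\ell_k\sim q$ and computes
\[
z_{k\alpha}=\frac{\partial^\alpha(f_k-f_1)(t)}{\sigma_{|\alpha|}}\quad(1\le|\alpha|\le r),\qquad
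z_{k0}=\rho^{-r-1}\|\ell_k\|^{s+p}\langle g_{f_k,t,\rho},e_{\ell_k}\rangle .
\]
It encodes $z_{k\alpha}$ with $Q_\alpha=\lceil a_{|\alpha|}/\eps\rceil$ and $z_{k0}$ with $Q=1$, using independent dithers. The leading site reconstructs
\[
\widehat f_k(\vartheta)=\sum_{1\le|\alpha|\le r}\{\partial^\alpha f_1(t)+\sigma_{|\alpha|}\widehat z_{k\alpha}\}\frac{(\vartheta-t)^\alpha}{\alpha!}
+\frac{\varphi(\ell_k/\Lambda)\,\rho^{r+1}\,\widehat z_{k0}}{q_{\ell_k}\|\ell_k\|^{s+p}}\,e_{\ell_k}\!\Big(\frac{\vartheta-t}{\rho}\Big).
\]
The estimator $\pool^Q$ maximizes $F^Q=w_1f_1+\sum_{k\ge2}w_k\widehat f_k$ over $\{\|\vartheta-t\|\le\rho\}$.

\section{Statistical Theory}\label{sec:theory}

\subsection{Approximation of the pooled estimator}

We use three conditions.

\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=*]
\item There is a constant $C_w$ such that $\max_kw_k\le C_w/K$.
\item There are constants $c_0,\delta_0>0$ such that, with probability tending to one, the ball $\cN$ of radius $\delta_0$ about $\pool$ lies in $\Theta$, $\nabla F(\pool)=0$, and $-\nabla^2F(\pool)\succeq c_0I$.
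\item Each $f_k$ is $s$ times continuously differentiable on $\cN$, and
\[
\Omega_N:=\max_k\max_{3\le j\le s}\sup_{\cN}\|D^jf_k\|=O_P(1).
\]
\end{enumerate}

These are weaker than the hypotheses of \cite{zhang}. As the first-order conditions in that paper require, we take the true parameter $\theta$ to be interior to $\Theta$.

\begin{lem}[Relation to earlier conditions]\label{lem:inherit}
Conditions C1--C6 of \cite{zhang} imply A1--A3 with $s=5$. Under the site-growth conditions used there, the expansion points of that paper satisfy $d_N=o_P(N^{-1/4})$.
\end{lem}

Indeed, C1 bounds the ratios of the sample sizes, which gives A1. Condition C4 bounds the normalized derivatives of orders three to five uniformly, which gives A3. By C3 and C4, $-\nabla^2F(\theta)$ converges to a positive definite matrix, and by C5, $\pool\to\theta$. Together with the bound on third derivatives, these give A2. The rate for $d_N$ is Lemma~4.1 of \cite{zhang}.

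Define $\lambda_N=1+|\log(d_N/h)|$ and
\[
\gamma_K=\begin{cases}
K^{-1/2},&p<2s-2,\\
\{\log(eK)/K\}^{1/2},&p=2s-2,\\
K^{-(s-1)/p},&p>2s-2.
\end{cases}
\]
Write $f_k^C=f_k$ and $f_k^L=f_k-f_1$, and set
\[
\bar\Omega_A=\Big(\frac1K\sum_{k=1}^K\max_{r<j\le s}\sup_{\cN}\|D^jf_k^A\|^2\Big)^{1/2}\le2\Omega_N=O_P(1).
\]

\begin{theorem}[Randomized surrogate approximation]\label{thm:rand}
Let $2\le r<s$. Assume A1--A3 and $d_N\lambda_N^2=o_P(1)$. For $A\in\{L,C\}$, the criterion $F^A$ is strongly concave on $\cB$ with probability tending to one, and
\[
\pool^A-\pool=O_P\big(\bar\Omega_A\,d_N^r\,\lambda_N\,\gamma_K\big).
\]
If $h\to0$ and $d_N=O_P(h)$, then the assumption on $d_N$ holds and the error is $O_P(\bar\Omega_Ah^r\gamma_K)$. If also $d_N=o_P(h)$, the error is $o_P(h^r\gamma_K)$.
\end{theorem}

The proof conditions on the data. The pooled estimator is then a fixed point, so the surrogate score needs to be accurate only at that point, where the errors of the sites are independent and nearly centered. A cruder uniform bound suffices for the Hessian. Strong concavity also makes the final optimization a convex problem for every degree $r$.

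Taking $r=4$, $s=5$ and $h=N^{-1/4}$ gives the following strengthening of Theorem~4.3 and Corollary~4.4 of \cite{zhang}.

\begin{cor}[Improvement under the same assumptions]\label{cor:same}
Assume the hypotheses of Corollary~4.4 of \cite{zhang}. With the messages of that paper and one additional scalar per site, under either coordination scheme,
\[
\pool^A-\pool=O_P(d_N^4\lambda_N\gamma_K)=
\begin{cases}
o_P(N^{-1}K^{-1/2}),&p\le7,\\
o_P\big(N^{-1}K^{-1/2}\sqrt{\log(eK)}\big),&p=8,\\
o_P(N^{-1}K^{-4/p}),&p\ge9.
\end{cases}
\]
\end{cor}

Table~\ref{tab:rates} compares the guarantees. For $p=6$, a central-server message in \cite{zhang} contains $209$ numbers, apart from the zero gradient. Ours contains $210$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Procedure&Summary at each site&Rate in $d_N$&Rate in $N$ and $K$\\
\midrule
Cubic \cite{zhang}&orders $\le3$&$O_P(d_N^3)$&$o_P(N^{-3/4})$\\
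Calibrated cubic \cite{zhang}&orders $\le4$&$O_P(d_N^4)$&$o_P(N^{-1})$\\
\midrule
Randomized, $r=3$&orders $\le3$, one scalar&$O_P(d_N^3\lambda_N\gamma_K)$&$o_P(N^{-3/4}\gamma_K)$\\
Randomized, $r=4$&orders $\le4$, one scalar&$O_P(d_N^4\lambda_N\gamma_K)$&$o_P(N^{-1}\gamma_K)$\\
\bottomrule
\end{tabular}
\caption{Distance to the pooled estimator under the hypotheses of \cite{zhang}, with $s=5$ and $h=N^{-1/4}$.}
\label{tab:rates}
\end{table}

A leading site can remove the site-growth conditions altogether, by asking all sites to expand at its own estimator.

\begin{cor}[Logistic regression]\label{cor:logit}
In $\cP_\tau$, let every $t_k$ equal the local estimator of site~1. Take $h=n^{-1/2}$ and $s>\max(r,\,p/2+1)$. Then, for every sequence $K$,
\[
\pool^L-\pool=O_P\big(\max(\tau,n^{-1/2})\,n^{-r/2}K^{-1/2}\big).
\]
\end{cor}

For $r=4$, the error is $O_P(n^{-2}K^{-1/2})$ with heterogeneous sites and $O_P(n^{-5/2}K^{-1/2})$ with identically distributed sites.

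\subsection{The communication cost of higher-order accuracy}

With $\log_2^+x=\max(\log_2x,0)$, define
\begin{equation}\label{eq:R}
\cR(\eps)=\sum_{j\ge1}\binom{p+j-1}{j}\log_2^+\frac{a_j}{\eps}.
\end{equation}
The binomial coefficient counts the partial derivatives of order $j$. The formula has the reverse water-filling form of Gaussian rate--distortion theory \cite{ct}. The upper bound needs one more condition.

\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=*,start=4]
\item The leading-site estimator satisfies $t-\pool=O_P(n^{-1/2})$, and $K^{-1}\sum_{k\ge2}z_{k\alpha}^4=O_P(1)$ for $1\le|\alpha|\le r$.
\end{enumerate}

\begin{theorem}[Sufficient message length]\label{thm:upper}
Let $K\to\infty$ and $n^{-\beta}\le\eps\le n^{-1/2}$. Assume A1, A2, A4, and A3 with $s+p$ in place of $s$. The procedure of Section~\ref{subsec:quant} sends at most $\cR(\eps)+2\binom{p+r}{r}$ bits from each site $k\ge2$, and
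\[
\pool^Q-\pool=O_P(\eps K^{-1/2}).
\]
Conditions A1--A4 hold along every sequence of models in $\cP_\tau$.
\end{theorem}

\begin{theorem}[Necessary message length]\label{thm:lower}
Fix $\beta\ge1/2$, $B_0\ge0$ and $\zeta\in(0,1)$. There are positive constants $c,n_0,K_0$, depending only on $p,\beta,B_0,\zeta$, with the following property. Let $n\ge n_0$, $K\ge K_0$, $\tau\in[0,1]$ and $n^{-\beta}\le\eps\le n^{-1/2}$. For every $B$-bit protocol with $B\le\cR(\eps)+B_0$, some model in $\cP_\tau$ satisfies
\[
\Prob\big(\|\widehat\theta-\pool\|\le c\,\eps K^{-1/2}\big)\le\zeta .
\]
\end{theorem}

The lower bound cannot be obtained by linearizing $\pool$ about $\theta$, because the linearization error may far exceed $\eps K^{-1/2}$. We instead study the exact pooled score at the output of the protocol. A site does not know where that output will fall within a ball of radius of order $n^{-1/2}$. Its message therefore leaves an uncertainty of order $\eps$ in its score there, and these uncertainties add independently over the sites.

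\begin{cor}[Exact communication cost]\label{cor:exact}
Let $K\to\infty$ and $n^{-\beta}\le\eps\le n^{-1/2}$. Error $O_P(\eps K^{-1/2})$, uniformly over $\cP_\tau$, is attained with $\cR(\eps)+O(1)$ bits per site, and it requires at least $\cR(\eps)-O(1)$ bits. For $\eps=n^{-i/2}$ with an integer $i\ge1$,
\[
\cR(\eps)=\frac{\log_2n}{2}\times
\begin{cases}
\dbinom{p+i+1}{p+1}-p-i-1,&\tau=1,\\[3mm]
\dbinom{p+i}{p+1}-i,&\tau=0.
\end{cases}
\]
\end{cor}

For example, with $p=6$, error $O_P(n^{-2}K^{-1/2})$ costs $159.5\log_2n+O(1)$ bits per site for heterogeneous sites. It costs $58\log_2n+O(1)$ bits for identically distributed sites.

\section{Conclusion}\label{sec:conclusion}

One sampled coefficient per site turns the systematic error of a Taylor surrogate into an error that averages over the network. In logistic regression, a quantized version of this procedure has optimal message length, up to an additive constant, at every polynomial accuracy.

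The results have several limits. The gain in Corollary~\ref{cor:same} is a function of $K$, so it does not change the rate when $K$ is bounded. We do not show that $K^{-4/p}$ is optimal when only five derivatives exist and $p\ge9$. Theorem~\ref{thm:upper} uses a broadcast from the leading site and a known $\tau$. The lower bound also covers a central server, but we have not matched it for that scheme. Finally, the constants depend on $p$ and have not been optimized, and we report no numerical experiments.

\appendix

\section{Proofs of the Approximation Results}

Constants $C$ and $c$ may change from line to line. They never depend on $n$, $K$, $\tau$ or $\eps$.

\subsection{Auxiliary results}

\begin{lem}\label{lem:concave}
Suppose $-\nabla^2G\succeq cI$ on a compact convex set containing $\vartheta_0$. Then the maximizer $\vartheta_*$ of $G$ on that set satisfies $\|\vartheta_*-\vartheta_0\|\le\|\nabla G(\vartheta_0)\|/c$.
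\end{lem}

\begin{proof}
Add the optimality condition $\nabla G(\vartheta_*)^\top(\vartheta_*-\vartheta_0)\ge0$ to the inequality
\[
\{\nabla G(\vartheta_0)-\nabla G(\vartheta_*)\}^\top(\vartheta_*-\vartheta_0)\ge c\|\vartheta_*-\vartheta_0\|^2,
\]
and apply Cauchy--Schwarz.
\end{proof}

Let $s'>r$ and $\rho\le1$, and suppose the ball of radius $\pi\rho$ about $t$ lies in $\cN$. Taylor's theorem with the product rule, and Parseval's identity, give
\begin{equation}\label{eq:rem}
\|g_{f,t,\rho}\|_{C^{s'}}\le C\rho^{r+1}\max_{r<j\le s'}\sup_{\cN}\|D^jf\|,
\qquad
\sum_\ell\|\ell\|^{2s'}\langle g,e_\ell\rangle^2\le C\|g\|_{C^{s'}}^2 .
\end{equation}
The second bound holds for every periodic $g\in C^{s'}$.

\begin{lem}[Averaged Fourier sampling]\label{lem:sample}
Assume A1 and $s\ge3$. Fix periodic functions $g_k$, vectors $v_k$, and numbers $\kappa\ge1$, $\Gamma_k$ and $b_{k\ell}\ge0$ with
\[
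\|g_k\|_{C^s}\le\Gamma_k,\qquad \sum_\ell\|\ell\|^{2s}b_{k\ell}^2\le\Gamma_k^2 .
\]
Let the pairs $(\ell_k,\xi_k)$ be independent, with $\ell_k\sim q$ and
\[
\E(\xi_k\mid\ell_k=\ell)=\langle g_k,e_\ell\rangle,\qquad
\E(\xi_k^2\mid\ell_k=\ell)\le\kappa b_{k\ell}^2,\qquad
|\xi_k|\le\kappa b_{k\ell_k}.
\]
Put $H_k=\varphi(\ell_k/\Lambda)q_{\ell_k}^{-1}\xi_ke_{\ell_k}$ and $W(u)=\sum_kw_k(H_k-g_k)(u+v_k)$. Then
\[
\E\|\nabla W(0)\|\le C\sqrt\kappa\,\gamma_K\Big(\frac1K\sum_k\Gamma_k^2\Big)^{1/2},
\qquad
\E\sup_u\|\nabla^2W(u)\|\le C\kappa\max_k\Gamma_k .
\]
\end{lem}

\begin{proof}
Comparing the sum $Z$ with an integral gives, in each of the three cases defining $\gamma_K$,
\begin{equation}\label{eq:Z}
Z/K\le C\gamma_K^2,\qquad \Lambda^{1-s}\le\gamma_K\le\Lambda^{1-s}\sqrt{\log(eK)} .
\end{equation}

We first bound the bias. Up to an additive constant,
\[
\E H_k=\sum_\ell\varphi(\ell/\Lambda)\langle g_k,e_\ell\rangle e_\ell .
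\]
This is the convolution of $g_k$ on $\R^p$ with $\Lambda^p\Phi(\Lambda\,\cdot)$, where $\Phi$ is the Schwartz function with Fourier transform $\varphi$. Since $\varphi=1$ near zero, $\Phi$ has integral one and all its higher moments vanish. Expanding $D^ig_k$ inside the convolution yields
\[
\sup_u\|D^i(\E H_k-g_k)(u)\|\le C\Lambda^{i-s}\Gamma_k,\qquad i=1,2 .
\]
By A1 and \eqref{eq:Z}, the bias satisfies both asserted bounds.

For the centered gradient, note that at every $u$,
\[
\E\|\nabla H_k(u)\|^2\le2\kappa\sum_\ell q_\ell^{-1}\|\ell\|^2b_{k\ell}^2\le2\kappa Z\Gamma_k^2 .
\]
Independence, A1 and \eqref{eq:Z} now give the first assertion.

For the centered Hessian, let $\Gamma=\max_k\Gamma_k$, and let $T$ be one entry of $\nabla^2(W-\E W)$. The corresponding entry of $\nabla^2H_k(u)$ has second moment at most $2\kappa Z\Lambda^2\Gamma^2$. Since $\|\ell\|^sb_{k\ell}\le\Gamma$, its absolute value is at most $\sqrt2\kappa Z\Lambda^s\Gamma$.

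Rosenthal's inequality \cite{rosenthal} bounds the $L^{2p}$ norm of a sum of independent centered variables by a constant times the standard deviation of the sum plus a uniform bound on the summands. Hence, at every $u$,
\[
(\E|T(u)|^{2p})^{1/2p}\le C\Gamma\big(\sqrt\kappa\,\gamma_K\Lambda+\kappa\gamma_K^2\Lambda^s\big)
\le C\kappa\Gamma\Lambda^{2-s}\log(eK).
\]
The function $T$ is a trigonometric polynomial in $p$ variables of degree at most $\Lambda$. For such polynomials, Nikol'skii's inequality \cite{nik} gives $\|T\|_\infty\le C\Lambda^{1/2}\|T\|_{L^{2p}([-\pi,\pi]^p)}$. By Jensen's inequality and Fubini's theorem,
\[
\E\|T\|_\infty\le C\kappa\Gamma\Lambda^{5/2-s}\log(eK)\le C\kappa\Gamma,
\]
because $s\ge3$ and $\log(eK)\le C\log(e\Lambda)$.
\end{proof}

\begin{lem}[Scalar code]\label{lem:quant}
For every $z\in\R$, the variable in \eqref{eq:quant} satisfies $\E\widehat z=z$ and $|\widehat z-z|\le\pi(1+z^2)/Q$.
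\end{lem}

\begin{proof}
The variable $\widehat z$ is a Riemann sum for $\int_0^{\arctan z}\sec^2v\,dv=z$ on a uniformly shifted grid of mesh $\pi/Q$. It is therefore unbiased. The integrand is nonnegative and monotone on the interval of integration. The error is thus at most the mesh times the maximum of the integrand, which is $1+z^2$.
\end{proof}

\subsection{Convergence rate of the randomized surrogate estimator}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
If $d_N=0$, the procedure returns $t_1=\pool$, so assume $d_N>0$. Since $\lambda_N\ge1$, we have $d_N=o_P(1)$.

We begin with the choice of radius. The quadratic defining $\check\theta$ has Hessian $\nabla^2F(\pool)+O(\Omega_Nd_N)$, and its gradient at $\pool$ is $O(\Omega_Nd_N^2)$. By A2, $\check\theta-\pool=O_P(d_N^2)$. With probability tending to one, it follows that $d_N/2\le\widehat d\le3d_N/2$. Writing $\rho=\rho_J$, we then have
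\[
d_N\le\rho\le6d_N,\qquad \kappa:=1/\nu_J\le C\lambda_N^2 .
\]
With probability tending to one, also $\rho\le1$ and the balls of radius $\pi\rho$ about all the $t_k$ lie in $\cN$. These events depend only on the data, and we condition on data for which they hold. In particular, $J$ is now fixed and $\pool\in\cB$.

Apply Lemma~\ref{lem:sample} with
\[
g_k=g_{f_k^A,t_k,\rho},\qquad v_k=\frac{\pool-t_k}{\rho},\qquad
\xi_k=\frac{\ind\{j_k=J\}}{\nu_J}\langle g_k,e_{\ell_k}\rangle,\qquad
b_{k\ell}=|\langle g_k,e_\ell\rangle| .
\]
By \eqref{eq:rem}, we may take $\Gamma_k=C\rho^{r+1}\max_{r<j\le s}\sup_{\cN}\|D^jf_k^A\|$. For $\vartheta\in\cB$ we have $\|\vartheta-t_k\|\le\rho+2d_N\le3\rho$, so the cutoff $\chi$ equals one there. Consequently,
\[
F^A(\vartheta)-F(\vartheta)=W\big((\vartheta-\pool)/\rho\big),\qquad\vartheta\in\cB .
\]
For $A=L$, this uses $F=f_1+\sum_{k\ge2}w_k(f_k-f_1)$ and $f_1^L=0$.

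Since $\nabla F(\pool)=0$, the lemma and the conditional Markov inequality give
\begin{align*}
\|\nabla F^A(\pool)\|&=O_P(\bar\Omega_Ad_N^r\lambda_N\gamma_K),\\
\sup_{\cB}\|\nabla^2(F^A-F)\|&=O_P(\Omega_Nd_N^{r-1}\lambda_N^2)=o_P(1).
\end{align*}
By A2 and A3, $-\nabla^2F^A\succeq(c_0/2)I$ on $\cB$ with probability tending to one. Lemma~\ref{lem:concave} gives the stated rate.

For the last two assertions, put $x=d_N/h$. Then
\[
d_N\lambda_N^2=hx(1+|\log x|)^2,\qquad d_N^r\lambda_N=h^rx^r(1+|\log x|).
\]
Both functions of $x$ are bounded on bounded sets and tend to zero as $x\to0$.
\end{proof}

Corollary~\ref{cor:same} follows from Theorem~\ref{thm:rand} and Lemma~\ref{lem:inherit}.

\subsection{Verification of the conditions for logistic regression}\label{app:logit}

All bounds in this subsection are uniform over $\cP_\tau$. Condition A1 is immediate. Condition A3 holds for every $s$, since the covariates are bounded.

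On $\Theta$, the matrix $-\nabla^2F$ dominates a fixed positive multiple of $N^{-1}\sum xx^\top$, and $\E xx^\top\succeq I/6$ at every site. By Chebyshev's inequality, $-\nabla^2F\succeq c_0I$ on $\Theta$ with probability tending to one. Also $\E\|\nabla F(\theta)\|^2\le p/N$. Lemma~\ref{lem:concave} gives
\begin{equation}\label{eq:mle}
\pool-\theta=O_P(N^{-1/2}).
\end{equation}
Thus A2 holds with $\delta_0=1/2$. The same argument for site~1 gives $t-\theta=O_P(n^{-1/2})$.

The quantity $\partial^\alpha(f_k-f_1)(t)$ differs from its value at $\theta$ by at most $C\|t-\theta\|$, uniformly in $k$. Its value at $\theta$ has mean zero if $|\alpha|=1$ and mean $O(\tau)$ otherwise, and it has centered fourth moment $O(n^{-2})$. This proves A4.

Finally, each derivative of $f_k-\E f_k$ has variance $O(1/n)$ at every point of $\Theta$. The Sobolev embedding on $\Theta$ therefore gives $\E\sup_\Theta\|D^j(f_k-\E f_k)\|^2\le C/n$. Since $\sup_\Theta\|D^j(\E f_k-\E f_1)\|\le C\tau$, we obtain $\bar\Omega_L=O_P(\tau+n^{-1/2})$. Corollary~\ref{cor:logit} now follows from Theorem~\ref{thm:rand}, with $d_N=\|t-\pool\|=O_P(n^{-1/2})$.

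\subsection{Convergence rate of the quantized estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are $m=\binom{p+r}{r}-1$ multi-indices with $1\le|\alpha|\le r$. Since $Q_\alpha+1\le3\max(1,a_{|\alpha|}/\eps)$, a message takes at most $2\cdot3^m2^{\cR(\eps)}$ values. This gives the stated length.

By A4, $\pool$ lies in $\cB'=\{\|\vartheta-t\|\le\rho\}$ with probability tending to one. On $\cB'$, up to a constant,
\[
F^Q(\vartheta)-F(\vartheta)=P(\vartheta)+W\big((\vartheta-\pool)/\rho\big),
\]
where
\[
P(\vartheta)=\sum_{1\le|\alpha|\le r}\Xi_\alpha\frac{(\vartheta-t)^\alpha}{\alpha!},\qquad
\Xi_\alpha=\sigma_{|\alpha|}\sum_{k\ge2}w_k(\widehat z_{k\alpha}-z_{k\alpha}).
\]
Here $W$ is as in Lemma~\ref{lem:sample}, with $v_k=(\pool-t)/\rho$, $g_1=0$, $\xi_1=0$, and, for $k\ge2$,
\[
g_k=g_{f_k,t,\rho},\qquad \xi_k=\rho^{r+1}\|\ell_k\|^{-s-p}\,\widehat z_{k0}.
\]

Given the data, the terms of $\Xi_\alpha$ are independent and centered. By Lemma~\ref{lem:quant}, A1 and A4,
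\[
\Xi_\alpha=O_P\big(K^{-1/2}\sigma_{|\alpha|}/Q_\alpha\big),\qquad
\sigma_{|\alpha|}/Q_\alpha\le\min\big(1,\eps n^{(|\alpha|-1)/2}\big).
\]
Since $\pool-t=O_P(n^{-1/2})$, it follows that
\[
\nabla P(\pool)=O_P(\eps K^{-1/2}),\qquad \sup_{\cB'}\|\nabla^2P\|=O_P(K^{-1/2})=o_P(1).
\]

For the Fourier part, \eqref{eq:rem} with $s'=s+p$ gives $|z_{k0}|\le C\Omega_N$. Lemma~\ref{lem:quant} then gives $|\widehat z_{k0}|\le C(1+\Omega_N)^2$. Because $\sum_{\ell\ne0}\|\ell\|^{-2p}<\infty$, Lemma~\ref{lem:sample} applies with $\kappa=1$,
\[
b_{k\ell}=C(1+\Omega_N)^2\rho^{r+1}\|\ell\|^{-s-p}\quad(\ell\neq0),\qquad \Gamma_k=C'(1+\Omega_N)^2\rho^{r+1}.
\]
Our choice of $s$ makes $\gamma_K=K^{-1/2}$. The Fourier part therefore contributes $O_P(\rho^rK^{-1/2})$ to the gradient at $\pool$ and $O_P(\rho^{r-1})$ to the Hessian. Since $r>2\beta$, we have $\rho^r\le n^{-\beta}\le\eps$ for large $n$.

Conditions A2 and A3 and Lemma~\ref{lem:concave} complete the proof. The assertion about $\cP_\tau$ was verified in Appendix~\ref{app:logit}.
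\end{proof}

\subsection{The rate of the calibrated cubic estimator is attained}\label{app:taylor}

This example shows that the factor $\gamma_K$ cannot be obtained by a better analysis of the estimator in \cite{zhang}. Let the data be i.i.d.\ Poisson with mean $e^\theta$, with equal site sizes, $K\to\infty$ and $K\le\sqrt n$. Then $f_k(\vartheta)=\bar X_k\vartheta-e^\vartheta$. The central-server expansion points are $t_k=\log\bar X_k$, and $d_N=O_P(\sqrt{\log K/n})$.

Put $G=K^{-1}\sum_kT_4f_k(\cdot\,;t_k)$. The calibrated estimator $\widetilde\theta$ is a stationary point of the cubic Taylor polynomial of $G$ at the uncalibrated estimator. Both estimators are within $O_P(d_N^3)$ of $\pool$ by Theorems~4.2 and~4.3 of \cite{zhang}. Hence $G'(\widetilde\theta)=O_P(d_N^9)=o_P(n^{-2})$.

On the other hand, $f_k^{(5)}(\vartheta)=-e^\vartheta$, so the remainders all have the same sign. With probability tending to one,
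\[
G'(\pool)\ge\frac cK\sum_k(t_k-\pool)^4\ge c\Big\{\frac1K\sum_k(t_k-\pool)^2\Big\}^2\ge c'n^{-2}.
\]
The last step uses $nK^{-1}\sum_k(\bar X_k-\bar X)^2\to e^\theta$ in probability, where $\bar X$ is the pooled mean. Since $G''$ is bounded near $\theta$, we conclude that $|\widetilde\theta-\pool|\ge c''n^{-2}$ with probability tending to one.

\section{Proof of the Lower Bound}

Let $r=\lfloor2\beta\rfloor+1$. Then $n^{-r/2}=o(\eps)$, and only orders $j\le r$ contribute to \eqref{eq:R}. Multi-indices below satisfy $1\le|\alpha|\le r$, and $m$ is their number.

Set $\theta_0=(1/2,0,\dots,0)$. Let $S_\alpha(x,y)$ be the derivative $\partial^\alpha$ at $\theta_0$ of the log-likelihood of one observation, and let $S=(S_\alpha)\in\R^m$. For $|\alpha|\ge2$, $S_\alpha$ does not depend on $y$. We write $\bar S$ for the average of $S$ over a sample of size $n$.

\subsection{A small-ball bound for the local derivatives}

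\begin{lem}\label{lem:indep}
The functions $1$ and $S_\alpha(\cdot,1)$ are linearly independent on $(-1,1)^p$.
\end{lem}

\begin{proof}
We have $S_\alpha(x,1)=x^\alpha\varsigma^{(|\alpha|)}(x_1/2)$, where $\varsigma'(z)=1/(1+e^z)$. A linear relation has the form
\[
P_0+\sum_{j=1}^rP_j(x)\,\varsigma^{(j)}(x_1/2)=0,
\]
with $P_j$ a homogeneous polynomial of degree $j$. Suppose that $j\ge1$ is the largest index with $P_j\not\equiv0$. Fix $x_2,\dots,x_p$ and continue the relation meromorphically in $x_1$. At each of the infinitely many points $x_1=2\pi\mathrm i(2l+1)$, $l\in\mathbb Z$, the function $\varsigma^{(j)}(x_1/2)$ has a pole of order exactly $j$. The other terms have poles of lower order. Thus $P_j$ vanishes at all these points, which forces $P_j\equiv0$, a contradiction. Hence all $P_j$ with $j\geq1$ vanish, and then $P_0=0$.
\end{proof}

By Lemma~\ref{lem:indep}, there are bounded functions $\psi_\alpha$, $|\alpha|\ge2$, and a constant $\kappa_0>0$ such that, under the uniform distribution on the cube,
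\[
\int\psi_\alpha=0,\qquad \int\psi_\alpha S_{\alpha'}=\kappa_0\ind\{\alpha=\alpha'\}\quad(|\alpha'|\ge2),\qquad \sum_\alpha|\psi_\alpha|\le\tfrac12 .
\]
For $\eta\in[-1,1]^{m-p}$, the density $\omega_\eta=1+\tau\sum_\alpha\eta_\alpha\psi_\alpha$ is allowed in $\cP_\tau$. Let $P_\theta$ be the law of $V=(\eta,X)$, where $\eta$ is uniform and $X$ is a sample of size $n$ with covariate density $\omega_\eta$ and parameter $\theta$.

\begin{lem}\label{lem:small}
For each $\zeta_1>0$ and all large $n$, there is an event $G$ with $P_{\theta_0}(G^c)\le\zeta_1$ such that, for all $z\in\R^m$ and all $\delta_\alpha>0$,
\[
P_{\theta_0}\big(G\cap\{|\bar S_\alpha-z_\alpha|\le\delta_\alpha\text{ for all }\alpha\}\big)
\le C\prod_\alpha\min\big(1,\delta_\alpha/\sigma_{|\alpha|}\big)+e^{-cn}.
\]
The constant $C$ may depend on $\zeta_1$.
\end{lem}

\begin{proof}
We first use the standard splitting argument from local limit theory; see, for example, \cite{bc}. Let $\mu$ be the law of $S(x,1)$ for uniform $x$. Given $\eta$, the law of $S(x,y)$ dominates $c\mu$, with $c$ independent of $\eta$ and $\tau$.

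By Lemma~\ref{lem:indep}, the vectors $\partial S(x,1)/\partial x_i$ span $\R^m$ as $x$ and $i$ vary. The map $(x^{(1)},\dots,x^{(m)})\mapsto\sum_jS(x^{(j)},1)$ therefore has full rank at some interior point. A local change of variables shows that the $m$-fold convolution of $\mu$ dominates a positive multiple of the uniform law on a fixed small cube.

Thus the sum of $S$ over a block of $m$ observations is a mixture that puts a fixed positive weight on this uniform law. Outside an event of probability $e^{-cn}$, at least $cn$ of the $\lfloor n/m\rfloor$ blocks use the uniform component. A sum of $M\ge2$ such uniform vectors has density at most $CM^{-m/2}$, by Fourier inversion in each coordinate. Hence, given $\eta$, the law of $\bar S$ is the sum of a measure with density at most $Cn^{m/2}$ and a measure of mass at most $e^{-cn}$.

Let $\mu_\alpha(\eta)=\E(\bar S_\alpha\mid\eta)$. For $|\alpha|\ge2$, this equals $\mu_\alpha(0)+\kappa_0\tau\eta_\alpha$. Define
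\[
G=\{|\bar S_\alpha-\mu_\alpha(\eta)|\le R/\sqrt n\text{ for all }\alpha\},
\]
where $R\ge1$ is large enough that $P_{\theta_0}(G^c)\le\zeta_1$ by Chebyshev's inequality. Given $\eta$, the probability in the statement is at most
\[
C\prod_\alpha\min(\delta_\alpha\sqrt n,R)\prod_{|\alpha|\ge2}\ind\{|\mu_\alpha(\eta)-z_\alpha|\le\delta_\alpha+R/\sqrt n\}+e^{-cn}.
\]
The factors with $|\alpha|=1$ already have the required form. Integrating over $\eta_\alpha$ bounds each remaining factor by
\[
\min(\delta_\alpha\sqrt n,R)\,\min\Big(1,\frac{\delta_\alpha+R/\sqrt n}{\kappa_0\tau}\Big)
\le\min\Big(R,\ \delta_\alpha\sqrt n,\ \frac{2R\delta_\alpha}{\kappa_0\tau}\Big)
\le C\min\big(1,\delta_\alpha/\sigma_{|\alpha|}\big),
\]
where division by $\tau=0$ is read as $+\infty$.
\end{proof}

\subsection{The uncertainty left by one message}

Fix a protocol with $B\le\cR(\eps)+B_0$, and put $\zeta_1=\zeta/11$. In this appendix, $h=c_1n^{-1/2}$, where $c_1\in(0,1]$ is chosen below. Let $\theta=\theta_0+hu$, with $u$ uniform on the unit ball. Given $\theta$, draw $V_k=(\eta_k,X_k)\sim P_\theta$ independently for $k=1,\dots,K$. For $n\ge4$, this defines a prior on $\cP_\tau$. It suffices to bound the probability in Theorem~\ref{thm:lower} under this prior.

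Let $\mathcal H=(\theta,U,X_1,Y_2,\dots,Y_K)$. Given $\mathcal H$, the variables $V_2,\dots,V_K$ are independent, and $V_k$ has law $P_\theta$ conditioned on $\phi_k(\cdot,X_1,U)=Y_k$. Draw conditionally independent copies $V_k'$ from the same laws. Let $f_k'$ be the criterion computed from $V_k'$, and put $\Delta_k=\nabla f_k-\nabla f_k'$.

\begin{lem}\label{lem:one}
There are constants $c_1,c_2,\delta>0$ such that, for all large $n$ and every $k\ge2$,
\[
\Prob\big(\|\Delta_k(\vartheta)\|\ge c_2\eps\text{ whenever }\|\vartheta-\theta\|\le\delta h\big)\ge1-4\zeta_1 .
\]
\end{lem}

\begin{proof}
We first decouple $u$ from the two samples. Let $\mathbb Q_\theta$ be the law of $(U,X_1,V_k,V_k')$ given $\theta$. In the chain rule for relative entropy, each of $X_1$ and $V_k$ contributes at most $\KL(P_\theta\|P_{\theta_0})$. The variable $V_k'$ contributes the conditional relative entropy of $V_k$ given its message, which obeys the same bound. Therefore
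\[
\KL(\mathbb Q_\theta\|\mathbb Q_{\theta_0})\le3\KL(P_\theta\|P_{\theta_0})\le3pnh^2/8=3pc_1^2/8 .
\]
By Pinsker's inequality, we can choose $c_1$ so that the total variation distance is at most $\zeta_1$. At a cost of $\zeta_1$ in probability, we may thus assume that $(U,X_1,V_k,V_k')\sim\mathbb Q_{\theta_0}$ independently of $u$.

Let $\bar S$ and $\bar S'$ be the averages for the two samples. Uniformly in $\|v\|\le2$,
\begin{equation}\label{eq:poly}
\Delta_k(\theta_0+hv)=\Pi(v)+O(n^{-r/2}),\qquad
\Pi(v)=\sum_\alpha(\bar S_\alpha-\bar S'_\alpha)\,h^{|\alpha|-1}\frac{\nabla v^\alpha}{\alpha!}.
\end{equation}
The polynomial maps $\nabla v^\alpha$ are linearly independent. Hence $\|\Pi\|_*=\max_\alpha|\bar S_\alpha-\bar S_\alpha'|h^{|\alpha|-1}$ is a norm on their span.

We next show that $\|\Pi\|_*$ is rarely small. Condition on $(U,X_1)$, and write $\phi$ for the resulting encoder. For any measurable family of events $E_{\mathsf v}$ indexed by the values $\mathsf v$ of $V_k$,
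\begin{equation}\label{eq:count}
\Prob(V_k'\in E_{V_k})=\sum_y\int_{\{\phi=y\}}\frac{P_{\theta_0}(E_{\mathsf v}\cap\{\phi=y\})}{P_{\theta_0}(\phi=y)}\,dP_{\theta_0}(\mathsf v)
\le2^B\sup_{\mathsf v}P_{\theta_0}(E_{\mathsf v}),
\end{equation}
where the sum runs over messages of positive probability.

Let $c_4\in(0,1]$ and $c_3=c_4c_1^{r-1}$. If $\|\Pi\|_*\le c_3\eps$, then
\[
|\bar S_\alpha-\bar S_\alpha'|\le\delta_\alpha:=c_4\eps n^{(|\alpha|-1)/2}\quad\text{for all }\alpha .
\]
We have $\delta_\alpha/\sigma_{|\alpha|}=c_4\eps/a_{|\alpha|}$ and $\eps\le a_1$, so
\[
\prod_\alpha\min(1,\delta_\alpha/\sigma_{|\alpha|})\le c_42^{-\cR(\eps)} .
\]
Apply \eqref{eq:count} to the events of Lemma~\ref{lem:small}, centered at $z=\bar S$. The marginal law of $V_k'$ is $P_{\theta_0}$, so
\[
\Prob(\|\Pi\|_*\le c_3\eps)\le\zeta_1+C2^{B_0}c_4+2^Be^{-cn}\le2\zeta_1 .
\]
The last step holds for small $c_4$ and large $n$, because $B=O(\log n)$.

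It remains to evaluate $\Pi$ near the independent point $u$. Maps with $\|\Pi\|_*=1$ have a common Lipschitz constant $C_5$ on $\{\|v\|\le2\}$. Moreover,
\[
\sup_{\|\Pi\|_*=1}\Prob(\|\Pi(u)\|\le x)\to0\qquad\text{as }x\to0 .
\]
Otherwise, compactness would give a nonzero polynomial map that vanishes on a set of positive measure. Choose $\delta\le1$ so that this supremum is at most $\zeta_1$ at $x=(C_5+2)\delta$. With probability at least $1-3\zeta_1$, we then have
\[
\|\Pi(v)\|\ge2\delta\|\Pi\|_*\ge2\delta c_3\eps\qquad\text{whenever }\|v-u\|\le\delta .
\]
The remainder in \eqref{eq:poly} is $o(\eps)$. Adding the cost of decoupling proves the lemma with $c_2=\delta c_3$.
\end{proof}

\subsection{Combining the sites}

We use the Littlewood--Offord bound of Erd\H{o}s \cite{erdos} in the following form. Suppose at least $M$ of the real numbers $x_k$ have absolute value at least $x>0$, and let $\epsilon_k$ be independent uniform signs. Then $\sum_k\epsilon_kx_k$ lies in a given interval of length $l$ with probability at most $\{1+l/(2x)\}M^{-1/2}$.

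\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call site $k$ \emph{good} if the event in Lemma~\ref{lem:one} occurs. By Markov's inequality, at least $(K-1)/2$ sites are good with probability at least $1-8\zeta_1$.

Draw independent signs $\epsilon_2,\dots,\epsilon_K$, and exchange $V_k$ with $V_k'$ whenever $\epsilon_k=-1$. Let $\widetilde F$ be the pooled criterion after these exchanges. The pairs $(\mathcal H,\widetilde F)$ and $(\mathcal H,F)$ have the same law, and $\widehat\theta$ is a function of $\mathcal H$. Furthermore,
\[
\nabla\widetilde F(\widehat\theta)=\frac1K\nabla f_1(\widehat\theta)+\frac1{2K}\sum_{k\ge2}(\nabla f_k+\nabla f_k')(\widehat\theta)
+\frac1{2K}\sum_{k\ge2}\epsilon_k\Delta_k(\widehat\theta).
\]

Condition on everything except the signs. Suppose that $\|\widehat\theta-\theta\|\le\delta h$ and that at least $(K-1)/2$ sites are good. Then there is one coordinate in which at least $K/(4p)$ of the vectors $\Delta_k(\widehat\theta)$ have absolute value at least $c_2\eps/\sqrt p$. The event $\|\nabla\widetilde F(\widehat\theta)\|\le pc\,\eps K^{-1/2}$ confines that coordinate of $\sum_k\epsilon_k\Delta_k(\widehat\theta)$ to an interval of length $4pc\,\eps\sqrt K$. The Littlewood--Offord bound and the equality of laws yield
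\begin{equation}\label{eq:LO}
\Prob\big(\|\widehat\theta-\theta\|\le\delta h,\ \|\nabla F(\widehat\theta)\|\le pc\,\eps K^{-1/2}\big)
\le8\zeta_1+2\sqrt{p/K}+4p^2c/c_2 .
\end{equation}

By \eqref{eq:mle}, there is a constant $R'$ such that, for large $n$, with probability at least $1-\zeta_1$,
\[
\nabla F(\pool)=0\quad\text{and}\quad\|\pool-\theta\|\le R'(nK)^{-1/2}.
\]
Suppose this event occurs and $\|\widehat\theta-\pool\|\le c\,\eps K^{-1/2}$, with $c\le1$. Then, for $K\ge K_0$,
\[
\|\widehat\theta-\theta\|\le(R'+1)(nK)^{-1/2}\le\delta h .
\]
The logistic score $\nabla F$ is $p$-Lipschitz on all of $\R^p$, so also $\|\nabla F(\widehat\theta)\|\le pc\,\eps K^{-1/2}$. Thus the event in \eqref{eq:LO} occurs. It follows that
\[
\Prob\big(\|\widehat\theta-\pool\|\le c\,\eps K^{-1/2}\big)\le9\zeta_1+2\sqrt{p/K}+4p^2c/c_2\le\zeta
\]
for $K_0$ large and $c$ small. This probability is an average over the prior, so the bound holds for some model in $\cP_\tau$.
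\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Sufficiency is Theorem~\ref{thm:upper}. For necessity, suppose that $B-\cR(\eps)\to-\infty$ along a subsequence. The function $\cR$ is continuous and $\cR(n^{-1/2})=0$, so there is $\eps'\in[\eps,n^{-1/2}]$ with $\cR(\eps')=B$. Since
\[
\cR(\eps)-\cR(\eps')\le m\log_2(\eps'/\eps),
\]
we have $\eps'/\eps\to\infty$. Theorem~\ref{thm:lower}, applied at level $\eps'$, then rules out uniform error $O_P(\eps K^{-1/2})$.

For the closed forms, note that $a_j=n^{-j/2}$ when $\tau=0$. When $\tau=1$, we have $a_1=n^{-1/2}$ and $a_j=n^{-(j-1)/2}$ for $j\ge2$. Both formulas follow from the identity
\[
\sum_{j=0}^i\binom{p+j-1}{j}(i-j)=\binom{p+i}{p+1},
\]
whose two sides are the coefficient of $x^i$ in $x(1-x)^{-p-2}$.
\end{proof}

\end{document}
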